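# A Short Consistency Proof for the Method of Moments in Mixed Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Topic models with discrete and continuous features can be learned by the method of moments. Giesen et al. showed that their estimator for this task runs in polynomial time, obeys explicit perturbation bounds, and is consistent. Their argument rests on the long analysis of the robust tensor power method by Anandkumar et al. We give a short, self-contained proof of these guarantees for the same algorithm. One scalar recursion covers the power iteration from its random start to its final accuracy, one identity controls deflation, and a symmetry argument replaces the Gaussian tail estimates for the initialization. The proof also yields smaller error bounds and removes a logarithmic term from the required number of power updates.

## 1 Introduction

The method of moments [Pearson, 1894] has become a standard route to provable parameter estimation in latent variable models. For spherical Gaussian mixtures [Hsu and Kakade, 2013] and for latent Dirichlet allocation (LDA) [Blei *et al.*, 2001; Anandkumar *et al.*, 2015], the moment equations can be solved by spectral methods.

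[Giesen *et al.*, 2021] carried this approach over to documents that consist of words and a continuous feature vector. Each of their $t$ topics has a word distribution $p_i\in\mathbb R^d$, a mean $\mu_i\in\mathbb R^m$, a variance $\sigma_i^2$, and a Dirichlet parameter $\alpha_i>0$. Once the per-topic draws are summed out, a document is generated as follows:

1. Draw $h\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_t)$.
2. Draw $l$ independent words from $\sum_i h_ip_i$, and let $x$ be their count vector.
3. Draw an independent $g\sim\mathcal N(0,I_m)$, and let $y=\sum_i h_i\mu_i+\sqrt{s(h)}\,g$, where $s(h)=\sum_i h_i^2\sigma_i^2$.
4. Output $(x,y)$.

Their main result is that all parameters can be estimated consistently (their Theorem 2) by a polynomial-time algorithm with explicit error bounds (their Theorem 1). We prove both statements and keep their numbering.

The difficult step is the decomposition of a perturbed orthogonal tensor. Giesen et al. import it, through [Janzamin *et al.*, 2019], from [Anandkumar *et al.*, 2014, Theorem 5.1], whose proof is the closest predecessor of ours. That proof finds a good starting vector by Gaussian tail estimates. It then follows an eigenvalue-weighted ratio for every coordinate, together with an aggregate ratio, through several phases of the iteration. Finally, it bounds the error caused by deflation. Later analyses establish different statements. [Mu *et al.*, 2015] assume that best rank-one approximations are computed exactly. [Wang and Anandkumar, 2016] tolerate larger structured noise, but use a logarithmic instead of a doubly logarithmic number of updates. [Auddy and Yuan, 2025] analyze the noisy iteration from a warm start.

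Our simplification is to follow a single *unweighted* ratio, namely that of the second largest to the largest coordinate of the iterate. This number bounds both the competing components and the relative size of the noise. Hence it satisfies a closed recursion, and no phases are needed. The same recursion applies to a lucky random start and to the restart that the algorithm selects. Deflation and initialization then take a few lines each. We use only textbook facts, such as Weyl's inequality, the moments of the Dirichlet distribution, and the law of large numbers.

## 2 Method of Moments

Let $\theta_i=(p_i,\mu_i)$, $\theta(h)=\sum_i h_i\theta_i$, and
$$\alpha_0=\sum_i\alpha_i,\qquad \lambda_i=\frac{\alpha_i}{\alpha_0(\alpha_0+1)},\qquad c=\frac{2}{\alpha_0+2},\qquad \rho_i=c\lambda_i^{-1/2}.$$
As in [Giesen *et al.*, 2021], we assume that $\alpha_0$ and $l$ are known, that $t\le m$, and that the $\theta_i$ are linearly independent. We also make explicit the condition $l\ge3$, without which consistency fails (see the end of this section).

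Giesen et al. state that suitable transformed moments exist, but omit the formulas. We obtain them by combining the Gaussian correction of [Hsu and Kakade, 2013] with the Dirichlet correction of [Anandkumar *et al.*, 2015]. Put
$$\bar s=E[s(h)]\quad\text{and}\quad w=E[s(h)\theta(h)].$$
For $u=(u',u'')\in\mathbb R^d\times\mathbb R^m$, let $Z_k$ be the entry of $u'$ at the $k$-th word plus $\langle u'',y\rangle$, and set
$$F_1=E[Z_1],\quad F_2=E[Z_1Z_2]-\bar s\|u''\|^2,\quad F_3=E[Z_1Z_2Z_3]-3\langle u,w\rangle\|u''\|^2.$$
Define a symmetric matrix $T_2$ and a symmetric tensor $T_3$ by
$$
\begin{aligned}
T_2(u,u)&=F_2-\frac{\alpha_0}{\alpha_0+1}F_1^2,\\
T_3(u,u,u)&=F_3-\frac{3\alpha_0}{\alpha_0+2}F_1F_2+\frac{2\alpha_0^2}{(\alpha_0+1)(\alpha_0+2)}F_1^3 .
\end{aligned}\tag{1}
$$

**Proposition 1.** *The number $\bar s$ is the smallest eigenvalue of $\mathrm{Cov}(y)$, and every corresponding unit eigenvector $v$ satisfies*
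$$w=E\big[\langle v,y-Ey\rangle^2\,(x/l,y)\big].\tag{2}$$
*Moreover, $T_2=\sum_i\lambda_i\theta_i^{\otimes2}$, $T_3=\sum_i c\lambda_i\theta_i^{\otimes3}$, and*
$$(\alpha_0+2)\,w=\sum_i\big(\alpha_i\bar s+2\lambda_i(\alpha_i+1)\sigma_i^2\big)\theta_i.\tag{3}$$

*Proof.* We have $\mathrm{Cov}(y)=\mathrm{Cov}(\sum_ih_i\mu_i)+\bar sI$, and the first term has rank at most $t-1<m$. So the smallest eigenvalue is $\bar s$, and $v$ lies in the kernel of the first term. Therefore $\langle v,y-Ey\rangle^2=s(h)\langle v,g\rangle^2$ almost surely. Conditioning on $h$ gives (2), since odd moments of $g$ vanish.

Let $f=\langle u,\theta(h)\rangle$ and $\zeta=\sqrt{s(h)}\langle u'',g\rangle$. Given $h$ and $g$, the $Z_k$ are independent with mean $f+\zeta$, so $E[Z_1\cdots Z_k]=E[(f+\zeta)^k]$. Given $h$, the variable $\zeta$ is a centered Gaussian with variance $s(h)\|u''\|^2$. Hence $F_k=E[f^k]$ for $k\le3$. The Dirichlet moments are
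$$E[h_i]=\frac{\alpha_i}{\alpha_0},\quad E[h_ih_j]=E[h_i]\frac{\alpha_j+\delta_{ij}}{\alpha_0+1},\quad E[h_ih_jh_k]=E[h_ih_j]\frac{\alpha_k+\delta_{ik}+\delta_{jk}}{\alpha_0+2}.$$
With $S_k=\sum_i\alpha_i\langle u,\theta_i\rangle^k$, they give
$$F_1=\frac{S_1}{\alpha_0},\qquad F_2=\frac{S_1^2+S_2}{\alpha_0(\alpha_0+1)},\qquad F_3=\frac{S_1^3+3S_1S_2+2S_3}{\alpha_0(\alpha_0+1)(\alpha_0+2)}.$$
All terms containing $S_1$ cancel in (1), which leaves the two decompositions. The Dirichlet moments also give $(\alpha_0+2)E[s(h)h_i]=\alpha_i\bar s+2\sigma_i^2E[h_i^2]$ and $E[h_i^2]=\lambda_i(\alpha_i+1)$. This proves (3). □

Only moments of $(x,y)$ up to order three enter these formulas. Indeed, by binomial expansion, $P_k=\sum_{j=1}^lZ_j^k$ is a polynomial of degree at most $k$ in $(x,y)$. Since the words are exchangeable,
$$E[Z_1]=\frac{E[P_1]}{l},\quad E[Z_1Z_2]=\frac{E[P_1^2-P_2]}{l(l-1)},\quad E[Z_1Z_2Z_3]=\frac{E[P_1^3-3P_1P_2+2P_3]}{l(l-1)(l-2)}.\tag{4}$$

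For $l\le2$, no estimator is consistent under the remaining assumptions. To see this, take $t=3$, equal $\alpha_i$, equal $\sigma_i$, all $\mu_i=0$, and a matrix $\Phi=(p_1,p_2,p_3)$ of rank three with positive entries. Then $h$ is exchangeable given $y$, so the law of $(x,y)$ depends on $\Phi$ only through $\Phi\mathbf 1$ and $\Phi\Phi^\top$. Multiplying $\Phi$ on the right by a small rotation about $\mathbf 1$ gives different topics with the same law.

## 3 Decomposition Algorithm

We regard a tensor $T$ as a trilinear form, and $\|T\|$ is its maximum over triples of unit vectors. For a matrix $W$, the tensor $T(W,W,W)$ is obtained by applying $W$ to each argument. The vector $T(I,u,u)$ represents the linear form $T(\cdot,u,u)$. Matrix norms are spectral norms.

The estimator of [Giesen *et al.*, 2021] is shown below. Step 3 spells out the robust tensor power method of [Anandkumar *et al.*, 2014].

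**Algorithm 1** (with $L$ restarts and $N$ power updates)

1. Compute $\hat s,\hat w,\widehat T_2,\widehat T_3$ by using sample means in $\mathrm{Cov}(y)$, (2), (4), and (1).
2. Let $\hat\Gamma$ be the diagonal matrix of the $t$ largest singular values of $\widehat T_2$, and let $\hat U$ hold the corresponding singular vectors. Set $\widehat W=\hat U\hat\Gamma^{-1/2}$ and $\widehat W^\dagger=\hat U\hat\Gamma^{1/2}$.
3. Set $H=\widehat T_3(\widehat W,\widehat W,\widehat W)$ and perform $t$ rounds of the following:
   - (a) Draw $L$ independent uniform unit vectors in $\mathbb R^t$. Apply $N$ updates $u\mapsto H(I,u,u)/\|H(I,u,u)\|$ to each.
   - (b) Select a result that maximizes $H(u,u,u)$, and apply $N$ further updates to obtain $\hat\nu$.
   - (c) Record $\hat\nu$ and $\hat\rho=H(\hat\nu,\hat\nu,\hat\nu)$, and subtract $\hat\rho\,\hat\nu^{\otimes3}$ from $H$.
4. For each recorded pair, return $\hat\theta_i=\hat\rho_i\widehat W^\dagger\hat\nu_i/c$, $\hat\lambda_i=c^2/\hat\rho_i^2$, and $\hat\alpha_i=\alpha_0(\alpha_0+1)\hat\lambda_i$. Insert all estimates into (3) and solve for the $\hat\sigma_i^2$ by least squares.

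If $H(I,u,u)=0$, the update leaves $u$ unchanged. Any other undefined quantity may be set arbitrarily. The rounds take $O(t^4LN)$ arithmetic operations in total, and the remaining steps are standard polynomial-time linear algebra.

## 4 Consistency

We first show that whitening produces a nearly orthogonal tensor. Three short lemmas then analyze one round of the power method, and the two theorems follow.

### 4.1 Whitening

Let $\gamma=\sigma_{\min}(T_2)$ be the smallest nonzero eigenvalue of $T_2$. Let $\widehat T_2$ and $\widehat T_3$ be any symmetric estimates, and let $\varepsilon>0$, such that
$$\|\widehat T_2-T_2\|\le\varepsilon_2\le\frac\gamma4,\qquad\|\widehat T_3-T_3\|\le\varepsilon_3,\qquad 6\Big(\frac{\varepsilon_3}{\gamma^{3/2}}+\rho_{\max}\frac{\varepsilon_2}{\gamma}\Big)\le\varepsilon.\tag{5}$$
Whitening is determined only up to an orthogonal transformation. As in [Hsu and Kakade, 2013], we therefore align the true components with the empirical whitening matrix.

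**Lemma 1.** *Under (5), we have $\|\widehat W^\dagger\|\le2\|T_2\|^{1/2}$, and there is an orthonormal basis $\nu_1,\dots,\nu_t$ of $\mathbb R^t$ with*
$$\Big\|\widehat T_3(\widehat W,\widehat W,\widehat W)-\sum_i\rho_i\nu_i^{\otimes3}\Big\|\le\varepsilon\quad\text{and}\quad\|\rho_i\widehat W^\dagger\nu_i-c\theta_i\|\le\|T_2\|^{1/2}\varepsilon\ \text{ for all } i.$$

*Proof.* By Weyl's inequality, $t$ eigenvalues of $\widehat T_2$ lie in $[\frac34\gamma,\frac54\|T_2\|]$ and the others lie in $[-\varepsilon_2,\varepsilon_2]$. This gives the bound on $\widehat W^\dagger$, as well as $\|\widehat W\|^2\le4/(3\gamma)$ and $\widehat W^\top\widehat T_2\widehat W=I$.

Let $A$ have columns $a_i=\lambda_i^{1/2}\theta_i$, so that $T_2=AA^\top$, $T_3=\sum_i\rho_ia_i^{\otimes3}$, and $c\theta_i=\rho_ia_i$. The square matrix $B=\widehat W^\top A$ satisfies
$$\|BB^\top-I\|=\|\widehat W^\top(T_2-\widehat T_2)\widehat W\|\le\kappa:=\frac{4\varepsilon_2}{3\gamma}\le\frac13.$$
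Replacing its singular values by ones gives an orthogonal matrix $Q$ with $\|B-Q\|\le\kappa$. Let the $\nu_i$ be the columns of $Q$.

The diagonal tensor $R$ with entries $\rho_i$ has norm $\rho_{\max}$. We have $T_3(\widehat W,\widehat W,\widehat W)=R(B^\top,B^\top,B^\top)$ and $\sum_i\rho_i\nu_i^{\otimes3}=R(Q^\top,Q^\top,Q^\top)$. By trilinearity, the first error in the lemma is at most
$$\|\widehat W\|^3\varepsilon_3+\rho_{\max}\big((1+\kappa)^3-1\big)\le2\varepsilon_3\gamma^{-3/2}+\tfrac92\rho_{\max}\kappa\le\varepsilon.$$

For the second error, let $\Pi=I-\hat U\hat U^\top$. Then $\widehat W^\dagger B=A-\Pi A$ and $\|\Pi T_2\|\le\|\Pi\widehat T_2\|+\varepsilon_2\le2\varepsilon_2$. Since $A=T_2A(A^\top A)^{-1}$, we get $\|\Pi A\|\le2\varepsilon_2\gamma^{-1/2}$. Thus
$$\|\widehat W^\dagger Q-A\|\le\|\widehat W^\dagger\|\kappa+2\varepsilon_2\gamma^{-1/2}\le6\|T_2\|^{1/2}\varepsilon_2/\gamma .$$
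Taking the $i$-th column and multiplying by $\rho_i$ completes the proof. □

### 4.2 One Round of the Power Method

In addition to (5), assume that
$$\varepsilon\le10^{-5}\rho_{\min}/t\qquad\text{and}\qquad N\ge6+\log_2\ln(\rho_{\max}/\varepsilon).\tag{6}$$
We use coordinates $u_i=\langle\nu_i,u\rangle$ in the basis of Lemma 1. Call a pair $(\hat\rho,\hat\nu)$ with $\hat\rho>0$ and $\|\hat\nu\|=1$ *accurate for $i$* if $\|\hat\rho\hat\nu-\rho_i\nu_i\|\le3\varepsilon$. By the triangle inequality, such a pair satisfies
$$|\hat\rho-\rho_i|\le3\varepsilon\quad\text{and}\quad\rho_i\|\hat\nu-\nu_i\|\le6\varepsilon.\tag{7}$$

Fix a round, and suppose that the earlier rounds have returned accurate pairs for distinct indices. Let $D\subsetneq[t]$ be the set of these indices, label the pairs accordingly, and put $\rho_*=\max_{i\notin D}\rho_i$. For the current tensor $H$, define the error $\xi(u)$ by
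$$H(I,u,u)=\sum_{i\notin D}\rho_iu_i^2\nu_i+\xi(u).\tag{8}$$

**Deflation.** It was observed by [Anandkumar *et al.*, 2014] that orthogonality prevents deflation errors from accumulating. A single identity suffices to show this.

**Lemma 2.** *For a unit vector $u$, let $\omega=(\sum_{i\in D}u_i^2)^{1/2}$. Then $\|\xi(u)\|\le(1.1+16\omega)\varepsilon\le20\varepsilon$.*

*Proof.* Let $\hat u_i=\langle\hat\nu_i,u\rangle$ and $\hat\omega=(\sum_{i\in D}\hat u_i^2)^{1/2}$. By (7), we have $\rho_i|u_i-\hat u_i|\le6\varepsilon$, so $\hat\omega\le\omega+6\varepsilon\sqrt t/\rho_{\min}\le\omega+0.01$. By Lemma 1, $\xi(u)$ is within distance $\varepsilon$ of
$$\sum_{i\in D}(\rho_iu_i^2\nu_i-\hat\rho_i\hat u_i^2\hat\nu_i)=\sum_{i\in D}\rho_i(u_i-\hat u_i)(u_i+\hat u_i)\nu_i+\sum_{i\in D}\hat u_i^2(\rho_i\nu_i-\hat\rho_i\hat\nu_i).$$
The first sum on the right has orthogonal terms, so its norm is at most $6\varepsilon(\omega+\hat\omega)$. The second has norm at most $3\varepsilon\hat\omega^2$. As $\omega\le1$, the total is at most $(0.1+16\omega)\varepsilon$. □

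**Convergence.** Call a unit vector $u$ *good for $j$* if
$$j\notin D,\qquad\rho_j\ge0.99\rho_*,\qquad\text{and}\qquad|u_i|\le|u_j|/\sqrt2\ \text{ for all }i\ne j.$$

**Lemma 3.** *If $\hat\nu$ results from $N$ updates of a vector that is good for $j$, then $(H(\hat\nu,\hat\nu,\hat\nu),\hat\nu)$ is accurate for $j$.*

*Proof.* Let $\beta=\varepsilon/\rho_j$, so that $t\beta\le10^{-5}$. For an iterate $u$, let $r=\max_{i\ne j}|u_i/u_j|$, with $r=0$ if $t=1$. If $r\le1$, then
$$1/u_j^2\le1+(t-1)r^2\le t.$$
Divide (8) by $\rho_ju_j^2$ and apply Lemma 2. The $j$-th coordinate is at least $1-20t\beta$. Every other coordinate is at most $r^2/0.99+20\beta(1+tr^2)$ in absolute value. The ratio $r^+$ of the next iterate therefore satisfies
$$r^+\le1.02\,r^2+21\beta\le\max\{\tfrac43r^2,\,100\beta\},\tag{9}$$
where the last step uses $1.02\cdot\frac34+0.21<1$.

Put $q=\sqrt{8/9}$. The initial ratio is at most $1/\sqrt2=\frac34q$, and $\frac43(100\beta)^2\le100\beta$. By induction, the ratio after $k$ updates is at most
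$$\max\{\tfrac34q^{2^k},\,100\beta\}<1.$$
For $k\ge N-1$, condition (6) gives $2^k\ge32\ln(1/\beta)$. Since $q^{32}<1/e$, the ratio is then at most $100\beta$. These iterates satisfy $\sum_{i\ne j}u_i^2\le t(100\beta)^2\le\beta/10$, and in particular $\omega\le10^{-3}$. Now (8) and Lemma 2 give
$$\|H(I,u,u)-\rho_j\nu_j\|\le2\rho_*\sum_{i\ne j}u_i^2+1.2\varepsilon\le1.5\varepsilon.$$

Let $z$ and $z^+$ be the vectors $H(I,u,u)$ for $k=N-1$ and $k=N$. Both are within $1.5\varepsilon$ of $\rho_j\nu_j$. We have $\hat\nu=z/\|z\|$ and $\hat\rho=H(\hat\nu,\hat\nu,\hat\nu)=\langle\hat\nu,z^+\rangle>0$, so $\hat\rho\hat\nu$ is the orthogonal projection of $z^+$ onto the line spanned by $z$. The projection of $\rho_j\nu_j$ onto this line is within $1.5\varepsilon$ of $\hat\rho\hat\nu$, because projections do not increase distances. It is also within $1.5\varepsilon$ of $\rho_j\nu_j$, because the line contains $z$. □

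**Initialization.** Good starting vectors are frequent enough by symmetry alone.

**Lemma 4.** *Let $j\notin D$ satisfy $\rho_j=\rho_*$. A uniform unit vector is good for $j$ with probability at least $1/(t(t+1))$.*

*Proof.* Take $t+1$ independent standard Gaussians $g'$, $g''$, and $g_i$ for $i\ne j$. Put $g_j=(g'+g'')/\sqrt2$. Then $\sum_ig_i\nu_i$ is a standard Gaussian vector, so its direction is uniform. With probability $\frac12\binom{t+1}{2}^{-1}$, the variables $g'$ and $g''$ have the same sign and the two largest absolute values among the $t+1$. In that case $|g_j|\ge\sqrt2\,|g_i|$ for all $i\ne j$. □

### 4.3 Parameter Recovery

**Theorem 1.** *Assume (5) and (6). Let $\eta\in(0,1)$ and $L\ge t(t+1)\ln(t/\eta)$. With probability at least $1-\eta$, there is a permutation $\pi$ of $[t]$ such that the estimates of Algorithm 1 satisfy, for all $i$,*
$$|\lambda_{\pi(i)}-\hat\lambda_i|\le\frac7c\,\lambda_{\pi(i)}^{3/2}\,\varepsilon\qquad\text{and}\qquad\|\theta_{\pi(i)}-\hat\theta_i\|\le\frac7c\,\|T_2\|^{1/2}\varepsilon.$$

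*Proof.* Consider a round as in Section 4.2, and condition on the earlier rounds. By Lemma 4, except with probability $e^{-L/(t(t+1))}\le\eta/t$, some start is good for an index with eigenvalue $\rho_*$. By Lemma 3 and (7), this start reaches a value of at least $\rho_*-3\varepsilon$. The vector $u$ selected in Step 3(b) does at least as well, so (8) and Lemma 2 give
$$\sum_{i\notin D}(\rho_iu_i)\,u_i^2\ge\rho_*-23\varepsilon\ge0.99\rho_*.$$
We now use the averaging step of [Anandkumar *et al.*, 2014], see also [Mu *et al.*, 2015, Lemma 2.3]. Since $\sum_iu_i^2=1$, some $j\notin D$ has $\rho_ju_j\ge0.99\rho_*$. This forces $\rho_j\ge0.99\rho_*$ and $u_j\ge0.99$, and thus $|u_i|\le0.15$ for $i\ne j$. So $u$ is good for $j$. By Lemma 3 again, the round returns an accurate pair for the new index $j$.

By induction and a union bound, with probability at least $1-\eta$ the $t$ rounds return accurate pairs for distinct indices $\pi(1),\dots,\pi(t)$. Write $j=\pi(i)$. By (7), $|\hat\rho_i/\rho_j-1|\le3\varepsilon/\rho_j\le3\cdot10^{-5}$, so
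$$|\hat\lambda_i-\lambda_j|=\lambda_j\,|(\rho_j/\hat\rho_i)^2-1|\le7\lambda_j\varepsilon/\rho_j=7\lambda_j^{3/2}\varepsilon/c.$$
Finally, Lemma 1 gives
$$c\|\hat\theta_i-\theta_j\|\le\|\widehat W^\dagger\|\,\|\hat\rho_i\hat\nu_i-\rho_j\nu_j\|+\|\rho_j\widehat W^\dagger\nu_j-c\theta_j\|\le7\|T_2\|^{1/2}\varepsilon.\qquad\square$$

This contains Theorem 1 of [Giesen *et al.*, 2021], with their unspecified universal constants set to $C_1=6$ and $C_2=10^{-5}$. Their two bounds have $40$ and $14$ in place of $7$, plus terms of order $\varepsilon^2$. They require $\Omega(\log t+\log\log(\rho_{\max}/\varepsilon))$ updates, and (6) needs only the second term. Our number of restarts is of their form $\mathrm{poly}(t)\log(1/\eta)$ for $\eta\le1/2$, and the case $\eta=1/2$ covers larger $\eta$. The running time is therefore polynomial.

The price of Lemma 4 is a nearly quadratic number of restarts, whereas the tail estimates of [Anandkumar *et al.*, 2014] give a number closer to linear in $t$. The theorem of Giesen et al. asks only for a polynomial.

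Deducing consistency means letting $\varepsilon$ and $\eta$ tend to zero, so $N$ and $L$ grow with the sample size. This growth is implicit in [Giesen *et al.*, 2021], and it may be arbitrarily slow.

**Theorem 2.** *Run Algorithm 1 on $n$ independent documents from the model, with $N\to\infty$ and $L\to\infty$ as $n\to\infty$. There are random permutations $\pi=\pi_n$ such that, for every $\delta>0$ and every $i$, the probabilities of*
$$\|\theta_{\pi(i)}-\hat\theta_i\|>\delta,\qquad|\alpha_{\pi(i)}-\hat\alpha_i|>\delta,\qquad\text{and}\qquad|\sigma_{\pi(i)}^2-\hat\sigma_i^2|>\delta$$
*tend to zero.*

*Proof.* By the strong law of large numbers, the sample moments of $(x,y)$ up to order three converge almost surely. On this event, $\hat s\to\bar s$ by Weyl's inequality. The empirical eigenvectors used in (2) need not converge. However, every subsequence has a further subsequence along which they converge, and the limit is a unit eigenvector of $\mathrm{Cov}(y)$ for $\bar s$. Since (2) holds for every such eigenvector, $\hat w\to w$. Hence $\widehat T_2\to T_2$ and $\widehat T_3\to T_3$ almost surely.

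Fix $\eta\in(0,1)$ and $0<\varepsilon\le10^{-5}\rho_{\min}/t$. Condition (5) holds with probability tending to one, and the conditions on $N$ and $L$ hold for large $n$. Applying Theorem 1 conditionally on the data, we obtain its bounds with probability at least $1-\eta-o(1)$. Let $\pi$ minimize $\sum_i(\|\theta_{\pi(i)}-\hat\theta_i\|+|\lambda_{\pi(i)}-\hat\lambda_i|)$. As $\varepsilon$ and $\eta$ are arbitrary, this sum tends to zero in probability. This proves the claim for the $\theta_i$, and also for the $\alpha_i=\alpha_0(\alpha_0+1)\lambda_i$.

As a linear system in the $\sigma_i^2$, equation (3) has the linearly independent columns $2\lambda_i(\alpha_i+1)\theta_i$. Its least-squares solution is therefore a continuous function of $\bar s$, $w$, and the $(\theta_i,\alpha_i)$ near their true values, and it commutes with relabeling the topics. The claim for the variances follows. □

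## 5 Conclusions

We have proved the algorithmic and statistical guarantees of [Giesen *et al.*, 2021] from first principles and without changing their algorithm. The analysis of the robust tensor power method, on which these guarantees depend, reduces to the recursion (9), one identity for deflation, and a symmetry argument for the random start. This part uses only that the input tensor is close to an orthogonal one, so it also applies to other latent variable models that are learned by orthogonal tensor decomposition.
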